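\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Cg}{\mathcal{C}^{+}}
\newcommand{\At}{\tilde{\mathcal{A}}^{+}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}

\title{Counting Suffices: A Simple and Tight Analysis of Safe Aggregation in Federated Submodular Maximization}
\author{Claude}
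\date{Autonomous unpublished manuscript}

\begin{abstract}
Federated submodular maximization selects a small subset on behalf of many clients, some of which may be Byzantine. Tran, Truong, and Le proved that the damage done by these clients is controlled by one number, the average safety deficit of the aggregates. Their proof uses directional concavity of the multilinear extension, bounds on its Hessian, and a Taylor expansion.
We give a self-contained proof that uses none of these. Each round is represented by two disjoint random sets, and its progress follows by averaging two elementary inequalities about them. Under the same hypotheses, the proof yields a slightly stronger bound, which we show to be asymptotically tight. We also derive their bound on the deficit from an exchange argument and a union bound, and so recover their end-to-end guarantee.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
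Choosing a few representative items from data held by many parties is a typical task of Federated Submodular Maximization (FSM). In the federated continuous greedy algorithm \cite{rafiey}, each client proposes a feasible set in every round, and a shared fractional solution advances by a step $\eta$ along an aggregate of the proposals. Bad clients can corrupt this aggregate.

Tran, Truong, and Le \cite{defsm} measure the corruption by the \emph{safety deficit}, the share of the aggregate that good proposals do not account for. Their main theorem, ``Safety suffices'' \cite[Theorem~1]{defsm}, states that an average deficit of at most $\bar\sigma$ over $T=1/\eta$ rounds gives
\begin{equation}\label{eq:source}
F(\bx^{(T)})\ \ge\ \big(1-\ee^{-(1-\bar\sigma)}\big)\,\OPT-2r\zeta-\frac{\eta mr^2}{2}.
\end{equation}
Here $F$ is the multilinear extension of the good clients' objective, $r$ is the rank of the constraint, $\zeta$ bounds client heterogeneity, and $m$ bounds the value of a single element. A second theorem bounds the deficit in their architecture, $\mathsf{DeFSM}$.

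\textbf{Problem. } We seek a more elementary proof of \eqref{eq:source}, with no added hypothesis and no loss in any constant.

\textbf{Challenges. } A client scores elements one by one, but a step raises many coordinates at once, and their gains may overlap. The proof in \cite{defsm} controls the overlap through second derivatives of $F$, and it imports a concavity property of $F$ to compare the scores with $\OPT$. The classical combinatorial analysis \cite{ccpv} does not apply as it stands, because its algorithm scores elements differently.

\textbf{Contributions. } Our idea is to discard the unsafe part of a step and view the safe part as a random set $A$ of newly arriving elements. By monotonicity, the arrivals together gain at least as much as any one of them. Their overlap therefore costs at most $m$ for each arrival beyond the first, and the term $\eta mr^2/2$ comes from counting the pairs in $A$.
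\begin{itemize}
\item \underline{Elementary proof}: We obtain \eqref{eq:source} from two inequalities about sets and linearity of expectation (Theorem~\ref{thm:main}). The gradient appears only as the clients' vector of scores. No result on submodular functions is assumed.
\item \underline{Tight bound}: The proof multiplies both error terms of \eqref{eq:source} by $1-\ee^{-(1-\bar\sigma)}$. In this form the bound is asymptotically attained (Proposition~\ref{prop:tight}).
\item \underline{Complete guarantee}: We also prove the deficit bound \cite[Theorem~2]{defsm}, including the lemma behind it. The only outside fact used there is that a point outside a polygon is separated from it by a line.
\end{itemize}

Section~\ref{sec:related} credits earlier work, and Sections~\ref{sec:background} and~\ref{sec:model} set up the model. The main proof is in Section~\ref{sec:analysis}. Section~\ref{sec:eval} compares it with the original and shows tightness, and Section~\ref{sec:conclusion} concludes.

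\section{Related Work}\label{sec:related}
\textbf{Conventional SM. } In submodular maximization (SM), the plan of bounding the distance to $\OPT$ by a sum of marginal gains and then shrinking it geometrically is due to Nemhauser et al.\ \cite{nwf}. We follow this plan, and inequality \eqref{eq:opt} below is theirs. Continuous greedy is due to Vondr\'ak \cite{vondrak} and Calinescu et al.\ \cite{ccpv}. Feldman et al.\ \cite{fns} use a first-order estimate for one step whose error depends on the size of the ground set. Bian et al.\ \cite{bian} obtain the ratio $1-\ee^{-\alpha}$ for $\alpha$-approximate directions from directional concavity and smoothness. A recent Poisson-process algorithm \cite{poisson} avoids discretization altogether, but it is not the algorithm that \eqref{eq:source} concerns.

\textbf{Random increments. } Two arguments are closest to ours. Calinescu et al.\ \cite{ccpv} draw the increment of a step as a random set, independent of the current set, and count only the outcomes in which it is a singleton. This suits their scores $\Ex[f(R\cup\{e\})-f(R)]$, which equal the partial derivatives times $1-\bx[e]$. We use the standard monotone coupling instead, which makes the two sets disjoint and produces the partial derivatives themselves. Golovin et al.\ \cite{gks}, analyzing their TabularGreedy algorithm, bound the chance of several simultaneous arrivals by the expected number of pairs. We use the same pair count.

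\textbf{Federated SM. } Rafiey \cite{rafiey} analyzed the mean of honest updates, with the same kind of heterogeneity assumption and the same discretization term. The safety deficit, the protocol, and the guarantees reproved here belong to Tran et al.\ \cite{defsm}. Their proof of \eqref{eq:source} has the same pattern as that of \cite{bian}, and we know of no other.

\textbf{Depth and capped coefficients. } Convex combinations with capped coefficients form the zonoid regions of statistics \cite{km,morin}. In that language, Lemma~\ref{lem:cap} says that zonoid depth is at least Tukey depth. The statement appears as \cite[Lemma~1(ii)]{defsm}, and we claim no novelty for it.

\section{Preliminaries}\label{sec:background}
\subsection{Centralized Submodular Maximization}
Let $\mathcal{I}$ be a matroid of rank $r$ on a finite set $E$, and let $\Pol$ be the convex hull of the indicator vectors $\one_S$, $S\in\mathcal{I}$. Thus $\mathbf{0}\in\Pol\subseteq[0,1]^E$, and $\|\bw\|_1\le r$ on $\Pol$. For $f:2^E\to\mathbb{R}$, write
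\[
\Delta_e(S)\triangleq f(S\cup\{e\})-f(S\setminus\{e\}).
\]
Function $f$ is \underline{monotone} if every $\Delta_e$ is nonnegative, and \underline{submodular} if every $\Delta_e(S)$ is nonincreasing in $S$.

For $\bx\in[0,1]^E$, let $R$ contain each $e$ independently with probability $\bx[e]$. The multilinear extension of $f$ is $F(\bx)\triangleq\Ex f(R)$. Conditioning on whether $e\in R$ shows that $F$ is affine in $\bx[e]$, with slope
\[
\nabla F(\bx)[e]=\Ex\,\Delta_e(R).
\]
In particular, $F$ is nondecreasing in each coordinate when $f$ is monotone.

\subsection{Federated Submodular Maximization}
Each good client $j$ holds a monotone submodular $f_j$ with $f_j(\emptyset)=0$ and multilinear extension $F_j$. From now on, $f$ and $F$ are the averages of these functions over the good clients. Let $O\in\mathcal{I}$ maximize $f$, and put $\OPT\triangleq f(O)$ and $m\triangleq\max_{j,e}f_j(\{e\})$, with $j$ ranging over the good clients. Then $0\le\Delta_e(S)\le f(\{e\})\le m$.

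\textbf{Federated continuous greedy algorithm. } Start from $\bx^{(0)}=\mathbf{0}$. In round $t=1,\dots,T$, where $T=1/\eta$, good client $j$ submits an update $\bw_j\in\Pol$ that maximizes $\langle\bw_j,\nabla F_j(\bx^{(t-1)})\rangle$. Let $\Cg_t$ be the set of these \emph{good updates}. Some aggregate $\bw^{(t)}\in\Pol$ is then formed, possibly under adversarial influence, and
\[
\bx^{(t)}=\bx^{(t-1)}+\eta\bw^{(t)}.
\]
Every $\bx^{(t)}$ lies in $\Pol$, being the average of $\bw^{(1)},\dots,\bw^{(t)}$ and $T-t$ zero vectors.

\section{The {DeFSM} Model}\label{sec:model}
We recall the parts of \cite{defsm} on which the guarantees depend. Theorem~\ref{thm:main} needs only Definition~\ref{def:deficit}.

\subsection{Safety}
\begin{definition}[Safety deficit]\label{def:deficit}
Given the set $\Cg$ of good updates of a round, the \emph{safety deficit} $\sigma_{\Cg}(\bw)$ of $\bw\in\Pol$ is the least $s\in[0,1]$ such that $\bw=(1-s)\bg+s\mathbf{p}$ for some $\bg\in\conv(\Cg)$ and $\mathbf{p}\in\Pol$.
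\end{definition}

\subsection{The Aggregation Rule}
\begin{definition}[Tukey depth]
The \emph{depth} of $\bu\in\mathbb{R}^2$ among points $\bu_1,\dots,\bu_n$ is the largest $D$ such that every closed half-plane containing $\bu$ contains $\bu_l$ for at least $D$ indices $l$.
\end{definition}

The rule $\mathsf{SafeGM}$ receives $n$ distinct updates, all verified to lie in $\Pol$, and projects them to points $\bu_1,\dots,\bu_n$ in the plane. It selects their geometric median if that point has depth at least $\lceil n/3\rceil$, and otherwise a point of maximum depth. Either way the selected point $\bu$ has positive depth, since each $\bu_l$ does. Call a probability vector $\boldsymbol{\lambda}$ a \emph{representation} of $\bu$ if $\sum_l\lambda_l\bu_l=\bu$. The rule finds a representation whose largest entry is as small as possible, and outputs the corresponding combination of the updates.

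\begin{lemma}[Capped lifting]\label{lem:cap}
A point $\bu$ of depth $D\ge1$ has a representation with all entries at most $1/D$.
\end{lemma}
\begin{proof}
After deleting fewer than $D$ of the points, $\bu$ is still in the convex hull of the rest. Otherwise, some closed half-plane would contain $\bu$ and none of the remaining points, contradicting its depth.

Hence representations exist. By compactness, choose one, $\boldsymbol{\lambda}$, whose largest entry $\tau$ is minimal. If $\tau>1/D$, fewer than $D$ entries equal $\tau$, and so another representation $\boldsymbol{\mu}$ vanishes on all of them. For small $\varepsilon>0$, every entry of $(1-\varepsilon)\boldsymbol{\lambda}+\varepsilon\boldsymbol{\mu}$ is below $\tau$, a contradiction.
\end{proof}

\subsection{Decentralization}\label{sec:decentral}
Aggregation has two levels. Each good agent $j$ runs $\mathsf{SafeGM}$ on a sample of the updates and outputs $\hat{\mathbf{v}}_j$, while bad agents output anything. A smart contract holds one planar point per distinct output, and we index that output by one agent that produced it. The contract selects a point of depth $D\ge1$ as above, and a representation $\mathbf{b}$ with $b_j\le1/D$, which exists by Lemma~\ref{lem:cap}. An output with $b_j>0$ that lies outside $\Pol$ is removed, and the selection is repeated. The aggregate of the round is $\hat{\bw}^*=\sum_jb_j\hat{\mathbf{v}}_j$.

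For a good agent $j$, let $D_j^+$ be the depth of its selected point and $N_j^-$ the number of its distinct inputs outside $\Cg$. Let $\At$ be the set of good agents with $N_j^-<D_j^+$, and let $\tilde M^-$ count all other agents, good or bad.

\section{Analysis}\label{sec:analysis}
We first bound the solution quality by the deficit (Section~\ref{sec:quality}), and then the deficit by counts and depths (Section~\ref{sec:deficit}).

\subsection{From Safety to Solution Quality}\label{sec:quality}
We make the same assumption as \cite{defsm}.
\begin{assumption}[Bounded heterogeneity]\label{ass:het}
Every good client $j$ satisfies $\|\nabla F_j(\bx)-\nabla F(\bx)\|_\infty\le\zeta$ for all $\bx\in\Pol$.
\end{assumption}

\begin{theorem}[Safety suffices, tight form]\label{thm:main}
Let $\bw^{(t)}\in\Pol$ and $\sigma_{\Cg_t}(\bw^{(t)})\le\sigma_t\le1$ in every round, and let $\bar\sigma=\frac1T\sum_t\sigma_t$. Under Assumption~\ref{ass:het},
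\[
F(\bx^{(T)})\ \ge\ \big(1-\ee^{-(1-\bar\sigma)}\big)\,V,\qquad\text{where}\quad V\triangleq\OPT-2r\zeta-\frac{\eta mr^2}{2}.
\]
In particular, \eqref{eq:source} holds.
\end{theorem}
\begin{proof}
\emph{Two random sets.} Fix a round $t$, and put $\bx=\bx^{(t-1)}$ and $a=\eta(1-\sigma_t)$. Points of $\Pol$ are nonnegative, so Definition~\ref{def:deficit} gives $\bg\in\conv(\Cg_t)$ with $\bx+a\bg\le\bx^{(t)}\le\one_E$. Place each element $e$, independently, in $R$ with probability $\bx[e]$, in $A$ with probability $a\bg[e]$, and in neither with the remaining probability. In every outcome,
\begin{align}
\OPT-f(R)&\ \le\ \sum_{e\in O}\Delta_e(R),\label{eq:opt}\\
\sum_{e\in A}\Delta_e(R)&\ \le\ f(R\cup A)-f(R)+m\binom{|A|}{2}.\label{eq:pairs}
\end{align}
For \eqref{eq:opt}, add the elements of $O$ to $R$ one at a time: each $e$ gains at most $\Delta_e(R)$, and the final value is at least $\OPT$. For \eqref{eq:pairs}, assume $A\neq\emptyset$. The first term of the sum is at most $f(R\cup A)-f(R)$ by monotonicity, since $A\cap R=\emptyset$. Each of the other $|A|-1\le\binom{|A|}{2}$ terms is at most $m$.

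\emph{Averaging.} The value $\Delta_e(R)$ is independent of where $e$ is placed, and $\Ex f(R\cup A)=F(\bx+a\bg)\le F(\bx^{(t)})$. The expected number of pairs in $A$ is $\sum_{\{e,e'\}}a^2\bg[e]\bg[e']\le a^2r^2/2\le a\eta r^2/2$. Taking expectations therefore gives
\[
\OPT-F(\bx)\le\langle\one_O,\nabla F(\bx)\rangle,\qquad
a\langle\bg,\nabla F(\bx)\rangle\le F(\bx^{(t)})-F(\bx)+a\,\frac{\eta mr^2}{2}.
\]

\emph{Greedy choice.} A good client $j$ scores $\bw_j$ at least as high as $\one_O$, so
\[
\langle\one_O-\bw_j,\nabla F(\bx)\rangle\le\langle\one_O-\bw_j,\nabla F(\bx)-\nabla F_j(\bx)\rangle\le2r\zeta,
\]
and hence $\langle\one_O-\bg,\nabla F(\bx)\rangle\le2r\zeta$. Together with the two averaged inequalities, this gives $a(V-F(\bx))\le F(\bx^{(t)})-F(\bx)$, that is,
\[
V-F(\bx^{(t)})\ \le\ \big(1-\eta(1-\sigma_t)\big)\big(V-F(\bx^{(t-1)})\big).
\]
The factors $1-\eta(1-\sigma_t)$ are nonnegative, their product is at most $\ee^{-(1-\bar\sigma)}$, and $F(\mathbf{0})=0$. This proves the theorem for $V\ge0$. For $V<0$ it holds because $F\ge0$.
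\end{proof}

\textbf{Remark (sampled gradients). } As in \cite{defsm}, clients may maximize against estimates of their gradients. If the estimates are within $\zeta$ of $\nabla F(\bx)$ in each coordinate, substitute them for $\nabla F_j(\bx)$ in the last step.

\subsection{From Counts to Safety}\label{sec:deficit}
The next statement is \cite[Theorem~2]{defsm}. We prove it by reading the aggregate as the mean of a random vector. A maximum over the empty set is taken to be $0$.

\begin{theorem}[Decentralized safety bound]\label{thm:deficit}
The aggregate of Section~\ref{sec:decentral} lies in $\Pol$ and satisfies
\[
\sigma_{\Cg}(\hat{\bw}^*)\ \le\ \max_{j\in\At}\frac{N_j^-}{D_j^+}+\frac{\tilde M^-}{D}.
\]
\end{theorem}
\begin{proof}
Draw agent $j$ with probability $b_j$. If $j\in\At$, let $\mathbf{W}$ be one of its input updates, drawn according to its representation. Otherwise let $\mathbf{W}=\hat{\mathbf{v}}_j$. Then $\mathbf{W}\in\Pol$ and $\Ex\mathbf{W}=\hat{\bw}^*$, so $\hat{\bw}^*\in\Pol$. Conditioning on whether $\mathbf{W}\in\Cg$ shows that $\sigma_{\Cg}(\hat{\bw}^*)\le\Pr[\mathbf{W}\notin\Cg]$.

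The first draw misses $\At$ with probability at most $\tilde M^-/D$. Given $j\in\At$, the second misses $\Cg$ with probability at most $N_j^-/D_j^+$, by Lemma~\ref{lem:cap}. A union bound finishes the proof.
\end{proof}

The two theorems give the quality guarantee of \cite[Corollary~1]{defsm}.
\begin{corollary}[End-to-end guarantee]\label{cor:e2e}
Let $\sigma_t$ be the bound of Theorem~\ref{thm:deficit} in round $t$, truncated at $1$, and let $\bar\sigma$ be its average. Under Assumption~\ref{ass:het}, the output of $\mathsf{DeFSM}$ satisfies
\[
F(\bx^{(T)})\ \ge\ \big(1-\ee^{-(1-\bar\sigma)}\big)V\ \ge\ (1-\bar\sigma)(1-1/\ee)\,\OPT-2r\zeta-\frac{\eta mr^2}{2}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}, and use $s(1-1/\ee)\le1-\ee^{-s}\le1$ for $s\in[0,1]$.
\end{proof}

\section{Evaluation}\label{sec:eval}
We examine what the new proof saves and whether its bound can be improved. The proofs above do not depend on this section.

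\subsection{Simplicity}
Table~\ref{tab:compare} compares the two proofs of \eqref{eq:source}. They share the greedy comparison and the geometric decay. They differ in the two estimates that carry the argument. In \cite{defsm}, one is quoted from the theory of multilinear extensions, and the other is derived from Hessian bounds that are stated as known. Here both are proved from the definitions, and \eqref{eq:pairs} uses only that marginal gains lie in $[0,m]$.

\begin{table}[ht]
\centering\footnotesize
\caption{Ingredients of the two proofs of \eqref{eq:source}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & Proof in \cite{defsm} & This proof\\
\midrule
Distance to $\OPT$ & Concavity of $F$ along nonnegative directions & Add the elements of $O$ one at a time\\
Gain of a step & Hessian bounds and Taylor's theorem & Keep one arrival and count pairs\\
Unsafe part & Carried through the first- and second-order terms & Dropped at the outset\\
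Sum over rounds & Recursion with two additive errors & One product\\
\bottomrule
\end{tabular}
\end{table}

The sharper bound comes from the last two rows, and the same bookkeeping would also sharpen the original proof. Our proofs of Lemma~\ref{lem:cap} and Theorem~\ref{thm:deficit} are about as long as the originals, though they avoid computing a support function. They are included so that Corollary~\ref{cor:e2e} rests on no lemma of \cite{defsm}.

\subsection{Tightness}
The next proposition shows that the elementary estimates lose nothing in the limit, whatever the deficit and the heterogeneity term.

\begin{proposition}[Tightness]\label{prop:tight}
Fix $\sigma\in[0,1]$ and $z\ge0$. For every $r\ge2$, there is a run satisfying the hypotheses of Theorem~\ref{thm:main} with $\sigma_t=\sigma$ and $r\zeta=z$, such that $V\to1$ and $F(\bx^{(T)})\to1-\ee^{-(1-\sigma)}$ as $r\to\infty$.
\end{proposition}
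\begin{proof}
Let $E$ consist of disjoint $r$-sets $O$, $B$, and $Z$, with the constraint $|S|\le r$. Put $T=r^2$, $\zeta=z/r$, $s=1-\sigma$, and
\[
h(S)=1-\Big(1-\frac{|S\cap O|}{r}\Big)\Big(1-\frac1r\Big)^{|S\cap B|}.
\]
This is the probability that $S$ meets a random set containing one uniform element of $O$ and, independently, each element of $B$ with probability $1/r$. Hence $h$ is monotone submodular. Its multilinear extension is
\[
H(\bx)=1-\Big(1-\frac1r\sum_{e\in O}\bx[e]\Big)\prod_{e\in B}\Big(1-\frac{\bx[e]}{r}\Big).
\]
Take $r$ good clients, with $f_1(S)=h(S)+\zeta|S\cap(O\cup B)|$ and $f_j(S)=h(S)+2\zeta|S\cap O|$ for $j\ge2$. Any two of their gradients differ by at most $\zeta$ in each coordinate, so Assumption~\ref{ass:het} holds. Also, $\OPT=f(O)=1+2z-z/r$ and $m=(1+2z)/r$, and so $V\to1$.

While $\bx$ vanishes on $O$, the coordinates of $\nabla H(\bx)$ on $B$ are at least those on $O$, and those on $Z$ are zero. Client~1 may therefore submit $\one_B$, and the aggregate $s\one_B+\sigma\one_Z$ has deficit at most $\sigma$. Using this aggregate in every round keeps $\bx$ zero on $O$ and gives
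\[
F(\bx^{(T)})=1-(1-s/r)^r+sz/r\ \longrightarrow\ 1-\ee^{-s}.\qedhere
\]
\end{proof}

On these runs, the right-hand side of \eqref{eq:source} falls short of the true value by $2z\,\ee^{-(1-\sigma)}$ in the limit. The proposition concerns arbitrary aggregates with a given deficit bound. It does not assert that $\mathsf{SafeGM}$ produces these particular ones.

\section{Conclusions}\label{sec:conclusion}
The guarantee of Tran, Truong, and Le needs no second-order analysis of the multilinear extension. Once the safe part of a step is viewed as a random set of arrivals, the approximation ratio comes from the classical greedy inequality and the discretization error from a count of pairs. The resulting bound is asymptotically tight in the deficit and the heterogeneity. A better limiting guarantee for $\mathsf{DeFSM}$ in these parameters would therefore need a smaller bound on the deficit, or further properties of its aggregates.

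\end{document}
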